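# On the price of diversity in privacy preserving data release of linear dynamic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear dynamic network can be perturbed so that its released outputs leave every entry of the initial state and of the inputs undetermined. This protection may collapse once the data requester learns a single entry. In this paper, we ask how much output distortion is needed to withstand a requester who knows any $\ell-1$ entries. We show that this price is a min-max value over controlled invariant subspaces. For rational data of bit length $N$, we give an algorithm which, in time $N^{O(\ell^2)}$, decides whether the price is below a given budget and, if so, returns a perturbation that protects the data over the infinite horizon. Under the exponential time hypothesis, the quadratic exponent is optimal, even for very coarse approximation. The case $\ell=1$ solves the utility–privacy problem of Lu and Zhu to any accuracy in polynomial time, and shows that hiding all entries has the same price as hiding one.

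## 1 Introduction

Buildings, power grids and other cyber-physical systems report aggregated measurements to outside parties, who may use them to reconstruct private states and inputs. Lu & Zhu (2020) proposed to prevent this by adding linear feedback terms to the inputs and outputs of the network. They require that the released data leave infinite uncertainty on each target entry and that the network stay controllable. Their problem $\mathbb P_2$ minimizes the output distortion under these constraints. They replace it by a rank constrained problem, prove that the latter is non-convex, and give a semidefinite heuristic and a suboptimal construction.

Their privacy notion is a continuous analogue of $\ell$-diversity (Machanavajjhala et al. 2007). In a database, however, the parameter $\ell$ measures resistance to background knowledge: an adversary needs $\ell-1$ further facts to determine a sensitive value. The continuous notion has no such parameter. The hidden trajectories that certify it all satisfy $u(k+1)=zu(k)$ for one number $z$. If there are no others, a requester who counts the occupants of a room once learns its occupancy at all later times. We therefore ask: *what is the least distortion that protects every entry from a requester who already knows $\ell-1$ other entries?*

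Several works are close to this question. Wang et al. (2020) give rank tests for the privacy of a given autonomous network when some initial values are public. John & Katewa (2023) seek the smallest structured perturbation that creates an invariant zero, by a search along finitely many rays of the complex plane. This hides some direction of the state, but not prescribed entries. Kressner et al. (2014) characterize, under two qualification conditions, the distance from a matrix pencil to one with several eigenvalues. NP-hardness is known for blocking the fewest measurements (Zhang, Cheng & Xia 2023) and for controllability radii under general affine structure (Zhang, Xia & Zhan 2022). These works do not determine the price of resisting side information, or how its complexity depends on $\ell$.

*Contributions.* Denote the price by $\gamma_\ell$.

1. We give an exact formula for $\gamma_\ell$ (Theorem 3.2). The optimal value of $\mathbb P_2$ is $\gamma_1$ for every nonempty target set, and controllability adds nothing to the price (Corollary 3.1).
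2. We prove that approximating $\gamma_\ell$ within a factor $2^{N^\delta}$ is NP-hard and, under the exponential time hypothesis, takes time $N^{\Omega(\ell^2)}$ (Theorem 4.1).
3. We give a matching $N^{O(\ell^2)}$ algorithm (Theorem 5.1). It returns a rational perturbation that satisfies all of the infinitely many privacy constraints exactly.

**Notations and notions.** The Euclidean and spectral norms are denoted by $\|\cdot\|$, the pseudo inverse by $M^\dagger$, and vertical stacking by $[M_1;M_2]$. We write $[g]=\{1,\dots,g\}$, $e_i$ for a standard basis vector and $\mathbf 1$ for the all-ones vector. In complexity statements the data are rational, $N$ is their total bit length, and time is counted in bit operations. The exponential time hypothesis (ETH) asserts that, for some $c>0$, 3-SAT on $k$ variables cannot be solved in time $O(2^{ck})$.

## 2 Problem Statement

This section recalls the model of Lu & Zhu (2020) and adds side information to it.

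### 2.1 Network model

The agents have joint dynamics and outputs
$$x(k+1)=Ax(k)+Bu(k),\qquad y'(k)=G'x(k)+H'u(k),$$
where $x\in\mathbb R^n$, $u\in\mathbb R^p$ and $(A,B)$ is controllable. An aggregator releases $y=\Pi y'\in\mathbb R^q$. Put
$$w=[x;u],\qquad C'=[G',H'],\qquad C=\Pi C'=[G,H].$$
A perturbation $K=[K_S;K_O]$, with $K_S=[K_{SS},K_{SI}]$, adds $K_Sw$ to the input and $K_Ow$ to $y'$. The perturbed system is $x(k+1)=\hat Ax(k)+\hat Bu(k)$, $y(k)=\hat Cw(k)$, where
$$\hat A=A+BK_{SS},\qquad \hat B=B(I+K_{SI}),$$
$$\hat C=C+[H,\Pi]K=\Pi(C'+H'K_S+K_O).$$

### 2.2 Adversary model

The *data items* are the scalar entries of $x(0),u(0),u(1),\dots$. The requester knows all system matrices, the matrix $K$ and the released outputs. It also knows $\ell-1$ data items, where $1\le\ell\le n+p$. The agents do not know which ones.

### 2.3 Privacy notion

**Definition 2.1.** A system is *$\ell$-diverse* if the following holds for every horizon $\kappa$, every feasible output sequence $y(0),\dots,y(\kappa)$ and every $\ell$ distinct entries of $(x(0),u(0),\dots,u(\kappa))$: each assignment of real values to these entries is consistent with the output sequence.

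Thus any $\ell-1$ data items leave every other item completely undetermined. By linearity, it suffices to check the zero output sequence.

Definition 2.1 of Lu & Zhu (2020) is equivalent to requiring that, at every horizon, no target item vanishes identically on the zero-output trajectories. This is because a real vector space is not a finite union of proper subspaces. Hence 1-diversity is their notion with all entries as targets.

For example, the system $x(k+1)=u(k)$, $y(k)=u(k)-x(k)$ is 1-diverse, since its zero-output trajectories are the constant ones. Yet any one of its data items reveals all the others.

*Limitation.* Like the notion it refines, Definition 2.1 concerns exact inference of real-valued data. It does not account for priors, bounds or integrality.

### 2.4 The price of diversity

Let $\mathcal D_\ell$ be the set of $K$ for which the perturbed system is controllable and $\ell$-diverse. With the cost function of $\mathbb P_2$, we study
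$$\mathbb P_2(\ell):\qquad \gamma_\ell=\inf_{K\in\mathcal D_\ell}\|[H,\Pi]K\|.$$

## 3 Characterization of the price

In this section, we first show that hidden trajectories can be put in general position by an arbitrarily small change. We then eliminate $K$ from the problem.

### 3.1 Hidden trajectories

A *$d$-triple* of $(A,B)$ consists of real matrices $X$, $U$, $Z$ of sizes $n\times d$, $p\times d$, $d\times d$ such that
$$XZ=AX+BU.$$
It generates the trajectories $x(k)=XZ^k\xi$, $u(k)=UZ^k\xi$ for $\xi\in\mathbb R^d$. We call it *nondegenerate* if every $d$ rows of the infinite matrix
$$[X;U;UZ;UZ^2;\cdots]\tag{1}$$
are linearly independent. In frame theory this property is called full spark (Alexeev et al. 2012). For $d\le n+p$, it implies that $[X;U]$ has full column rank.

**Lemma 3.1.** If $(A,B)$ is controllable, the nondegenerate $d$-triples are dense among its $d$-triples.

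**Proof:** The linear map $L_Z:(X,U)\mapsto XZ-AX-BU$ is onto for every $Z$. Indeed, a matrix $Y$ orthogonal to its range satisfies $A^TY=YZ^T$ and $B^TY=0$. Then $B^T(A^T)^kY=0$ for all $k$, so $Y=0$. Hence the orthogonal projector onto $\ker L_Z$,
$$P_Z=I-L_Z^T(L_ZL_Z^T)^{-1}L_Z,\tag{2}$$
is rational in $Z$ and has no real poles. The map $(R,Z)\mapsto(P_ZR,Z)$ is a continuous parametrization of all $d$-triples by a Euclidean space.

Each $d\times d$ minor of (1) is a rational function of $(R,Z)$. We show that it is not identically zero. For $u\in\mathbb R^p$ and real $z$ outside the spectrum of $A$, consider the functions
$$e_i^T(zI-A)^{-1}Bu\quad(i\in[n]),\qquad z^ku_j\quad(k\ge0,\ j\in[p]).$$
A linear relation among them reads $a^T(zI-A)^{-1}B+b(z)^T=0$ with $b$ polynomial. The first term vanishes at infinity, so $b=0$, and controllability gives $a=0$. Any $d$ of the functions are therefore independent, and have a nonsingular evaluation matrix at some points $(z_i,u^i)$, $i\in[d]$. This is the corresponding submatrix of (1) for the triple in which $Z=\operatorname{diag}(z_i)$ and the columns of $X$ and $U$ are $(z_iI-A)^{-1}Bu^i$ and $u^i$.

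Thus each minor vanishes on a set of measure zero, and there are countably many minors. ∎

The next lemma takes care of controllability.

**Lemma 3.2.** Let $(X,V,Z)$ be a $d$-triple of $(A,B)$, and let $[X;V]$ and $W=[X;U]$ have full column rank. Then $K_SW=V-U$ is solvable, and the solutions with $I+K_{SI}$ invertible are dense among all solutions. For each of these, $(\hat A,\hat B)$ is controllable and has the triple $(X,U,Z)$.

**Proof:** Both $U$ and $V$ are injective on $\ker X$. Hence some invertible $L$ satisfies $LU=V$ on $\ker X$, and $V-LU=FX$ for some $F$. The matrix $K_S=[F,L-I]$ is a solution. So the polynomial $\det(I+K_{SI})$ is not identically zero on the affine space of solutions, which gives density. State feedback and invertible input transformations preserve controllability. Finally, $\hat AX+\hat BU=AX+BV=XZ$. ∎

Let $\mathcal E_\ell$ be the set of $K$ for which $(\hat A,\hat B)$ has a $d$-triple $(X,U,Z)$, with $d\ge\ell$, such that $W=[X;U]$ has full column rank and $\hat CW=0$. This definition involves neither individual entries nor controllability.

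**Theorem 3.1.** The set $\mathcal D_\ell$ is a dense subset of $\mathcal E_\ell$. Moreover, every $K$ that protects a nonempty target set in the sense of Lu & Zhu (2020) belongs to $\mathcal E_1$.

**Proof:** Fix $K$. Let $\mathcal W_\kappa$ be the space of values $w(0)$ of trajectories whose output is zero up to time $\kappa$. These spaces decrease, so they equal some $\mathcal W$ for all large $\kappa$. If $w\in\mathcal W=\mathcal W_{\kappa+1}$, then $\hat Cw=0$, and $[\hat A,\hat B]w$ is the state part of a vector in $\mathcal W_\kappa=\mathcal W$. A basis $W=[X;U]$ of $\mathcal W$ therefore extends to a triple of $(\hat A,\hat B)$ with $\hat CW=0$.

If $K\in\mathcal D_\ell$, any $\ell$ coordinates are independent on $\mathcal W$, so $\dim\mathcal W\ge\ell$. If some target is protected, then $\mathcal W\ne\{0\}$. This proves both inclusions.

For density, let $K\in\mathcal E_\ell$ with triple $(X,U,Z)$, and put $V=U+K_SW$. Then $(X,V,Z)$ is a triple of $(A,B)$. By Lemma 3.1, choose a nondegenerate triple $(X_1,V_1,Z_1)$ arbitrarily close to it. The matrix $W_1=[X_1;U]$ is close to $W$, so it has full column rank. The matrix
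$$K_S+(V_1-U-K_SW_1)W_1^\dagger$$
is close to $K_S$ and maps $W_1$ to $V_1-U$. Lemma 3.2 gives $\tilde K_S$ close to $K_S$ whose perturbed pair is controllable and has the triple $(X_1,U,Z_1)$.

Apply Lemma 3.1 to this pair to obtain a nearby nondegenerate triple $(X_2,U_2,Z_2)$, and let $W_2=[X_2;U_2]$. With $\Gamma=C'+H'K_S+K_O$, define
$$\tilde\Gamma=\Gamma+\Gamma(W-W_2)W_2^\dagger,\qquad \tilde K_O=\tilde\Gamma-C'-H'\tilde K_S.$$
Then $\tilde K$ is arbitrarily close to $K$, and $\Pi\tilde\Gamma W_2=\Pi\Gamma W=0$. All trajectories $W_2Z_2^k\xi$ thus have zero output under $\tilde K$. By nondegeneracy, any $\ell$ data items take arbitrary values on them. Hence $\tilde K\in\mathcal D_\ell$. ∎

**Corollary 3.1.** Every continuous cost has the same infimum on $\mathcal D_\ell$ and on $\mathcal E_\ell$. The optimal value of problem $\mathbb P_2$ of Lu & Zhu (2020) is $\gamma_1$ for every nonempty target set, with or without the controllability constraint.

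**Proof:** The first assertion follows from density. Each feasible set in the second lies between $\mathcal D_1$ and $\mathcal E_1$. ∎

### 3.2 A min-max formula

Call a subspace $\mathcal W\subseteq\mathbb R^{n+p}$ *admissible* if its projection $\mathcal X$ onto the state space is controlled invariant (Wonham 1985), that is, $A\mathcal X\subseteq\mathcal X+\operatorname{Im}B$. Let $\sigma_1\le\dots\le\sigma_{n+p}$ be the square roots of the eigenvalues of $C^TC$, and let $r=\operatorname{rank}B$.

**Theorem 3.2.** For $1\le\ell\le n+p$,
$$\gamma_\ell=\inf_{\substack{\mathcal W\text{ admissible}\\ \dim\mathcal W\ge\ell}}\ \max_{w\in\mathcal W,\ \|w\|=1}\|Cw\|,\tag{3}$$
and the dimensions $\ell$ and $\ell+1$ suffice in the infimum. Moreover,
$$\sigma_\ell\le\gamma_\ell\le\sigma_{\max\{\ell,\,n-r\}}.\tag{4}$$
In particular, $\gamma_\ell=\sigma_\ell$ if $\ell\ge n-r$ or if $\operatorname{rank}C\le p+r$.

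**Proof:** The range of $W=[X;U]$ is admissible exactly when $(X,V,Z)$ is a triple of $(A,B)$ for some $V,Z$. If $K\in\mathcal E_\ell$, the range of its matrix $W$ is admissible, and $Cw=-[H,\Pi]Kw$ on it. This proves "$\ge$" in (3).

Conversely, let $W$ be a basis of an admissible subspace of dimension at least $\ell$. Take $K_S=(V-U)W^\dagger$ and
$$K_O=-H'K_S-C'WW^\dagger.\tag{5}$$
Then $[H,\Pi]K=-CWW^\dagger$ and $K\in\mathcal E_\ell$. Corollary 3.1 gives "$\le$".

By the real Schur form, $Z$ has an invariant subspace of dimension $\ell$ or $\ell+1$. Let $S$ be a basis of it, with $ZS=SZ'$. Then $(XS,VS,Z')$ is a triple, so $\operatorname{Im}(WS)$ is an admissible subspace of $\operatorname{Im}W$.

The lower bound in (4) is the Courant–Fischer theorem. For $d\ge n-r$, the matrices $W$ with $d$ columns and $\operatorname{rank}[X,B]=n$ are dense, and their ranges are admissible. The same theorem then gives the upper bound. Finally, if $\operatorname{rank}C\le p+r$, then $\sigma_j=0$ for all $j\le n-r$. ∎

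## 4 Computational intractability

A triple has only $d$ eigenvalues, so one might expect (3) to be computable in time $N^{O(\ell)}$. In this section, we show that this is impossible under ETH. The reason is that the relative position of $\ell$ hidden modes can encode on the order of $\ell^2$ independent choices.

**Theorem 4.1.** There are absolute constants $\delta,c>0$ and $\ell_0$ such that the following hold, both for approximating $\gamma_\ell$ within a factor $2^{N^\delta}$ and for deciding whether $\gamma_\ell<\gamma$ for a given rational $\gamma$.

(i) The problem is NP-hard when $\ell$ is part of the input.

(ii) Under ETH, for no fixed $\ell\ge\ell_0$ can it be solved in time $O(N^{c\ell^2})$.

**Proof:** Let $\ell\ge5$ and $g=\lfloor(\ell-1)/2\rfloor$. We reduce from the following problem.

**List sum problem:** For each ordered pair of distinct $i,j\in[g]$, a list of integers $\omega_{ij1},\dots,\omega_{ijM}$ is given. Given also an integer $\omega_0$, decide whether there are $a_{ij}\in[M]$ with $\sum_{i\ne j}\omega_{ija_{ij}}=\omega_0$.

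Let $N_0$ be the bit length of the instance. The construction uses $\varepsilon=2^{-N_0^{c_0}}$, where the absolute integer constant $c_0$ is chosen last. We write $f\lesssim f'$ if $f\le2^{N_0^{c_1}}f'$ for an absolute constant $c_1$ independent of $c_0$. Only a bounded number of such constants occur, so one choice of $c_0$ makes all quantities $\lesssim\varepsilon$ as small as required below.

*Step 1: construction.* Let the column vector $\theta$ collect real variables $\pi_{ija}$ and the entries of a $g\times g$ matrix $\Omega$. Put $\tau=2gM$. Let $\mathcal F$ consist of the affine functions
$$\sum_a\pi_{ija}-1\quad(i\ne j),\qquad \sum_{i,j,a}\omega_{ija}\pi_{ija}-\omega_0.$$
For $j\in[g]$, let $R_j(\theta)$ be the matrix with $g$ columns for which the entries of $R_j(\theta)\xi$ are
$$\pi_{ija}(\tau\xi_i-a\xi_j)\quad(i\ne j,\ a\in[M]),\qquad f(\pi)\xi_i\quad(f\in\mathcal F,\ i\in[g]).$$
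The matrix
$$\Phi(\theta)=[I_g\otimes\theta;\ \Omega;\ R_1(\theta);\ \dots;\ R_g(\theta)]$$
is affine in $\theta$. Write it as $\Phi_0+\Phi_1(\theta)$ with $\Phi_1$ linear.

We define matrices $E$ and $F$ on a space $\mathbb R^\nu$ made of $\ell$ coordinate blocks. The matrix $E$ has $g$ rows, and the rows of $F$ are indexed like those of $\Phi$.

- For each $h\in\{e_1,\dots,e_g,\mathbf 1\}\subset\mathbb R^g$ there is an *anchor block* with coordinates $v=(\alpha,\theta)$. On it, $Ev=\alpha h$ and $Fv=(\alpha\Phi_0+\Phi_1(\theta))h$. If $\ell$ is even, the block for $\mathbf 1$ is included twice.
- For each $j\in[g]$ there is a *test block* with coordinates $v=(\xi,t)$. On it, $Ev=\xi$. The vector $Fv$ equals $j\xi$ in the rows of $\Omega$, zero in the rows of $R_j$, and $t$ in the remaining rows.

We have $EE^T\succeq I$. On an anchor block, $Fv$ has the subvector $h\otimes\theta$. Hence every $v$ in a single block of either kind satisfies
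$$\|v\|\le\|Ev\|+\|Fv\|.\tag{6}$$

Let $\Lambda$ be the diagonal matrix equal to $iI$ on the $i$-th block, and let $T=\varepsilon I+E^TE$. The network has state $x=[Tv;b]\in\mathbb R^{2\nu}$, input $u\in\mathbb R^\nu$, and equations
$$v(k+1)=\Lambda v(k)+b(k),\qquad b(k+1)=u(k),\qquad y=[Fv;\ b/\varepsilon;\ u/\varepsilon].$$
It is controllable, and we take $C'=I$ and $\Pi=C$. It is constructed in time polynomial in $N_0$.

*Step 2: a solution gives a low price.* Suppose that $(a_{ij})$ solves the instance. Let $\pi_{ija}$ be $1$ for $a=a_{ij}$ and $0$ otherwise. Let $\xi^j$ have $j$-th entry $\tau$ and $i$-th entry $a_{ij}$ for $i\ne j$. The matrix $\Xi=[\xi^1,\dots,\xi^g]$ satisfies $\|\Xi/\tau-I\|\le1/2$. So $\Omega=\Xi\operatorname{diag}(1,\dots,g)\Xi^{-1}$ is defined and has norm at most $3g$.

For the resulting $\theta$, we have $\Omega\xi^j=j\xi^j$ and $R_j(\theta)\xi^j=0$. Every block therefore contains a nonzero $v$ with $Fv=\Phi(\theta)Ev$: take $(1,\theta)$ in an anchor block, and $(\xi^j,t)$ with the appropriate $t$ in a test block.

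The span of these $\ell$ vectors is $\Lambda$-invariant. The corresponding vectors $w=[Tv;0;0]$ thus form an admissible subspace of dimension $\ell$. Since $\|Tv\|\ge\|E^TEv\|\ge\|Ev\|$, formula (3) gives
$$\gamma_\ell\le\|\Phi(\theta)\|\le\bar\gamma,$$
where $\bar\gamma=2^{c_2N_0}$ for an absolute integer constant $c_2$ independent of $c_0$.

*Step 3: a low price gives a solution.* Suppose that $\gamma_\ell<\gamma:=2^{N_0}\bar\gamma$. By (3), there is an admissible $\mathcal W$ of dimension at least $\ell$ on which $\|Cw\|\le\gamma\|w\|$. Since $\varepsilon\gamma\le1/2$, every $w=[Tv;b;u]\in\mathcal W$ satisfies
$$\|[b;u]\|\le2\varepsilon\gamma\|Tv\|,\qquad\|Fv\|\le2\gamma\|Tv\|.\tag{7}$$
So $w\mapsto v$ maps $\mathcal W$ bijectively onto a subspace $\mathcal V$. There is also a matrix $D$ with $\|D\|\le2\gamma$ and $Fv=DTv$ on $\mathcal V$. Put $\Delta=DE^T$. Then $\|\Delta\|\lesssim1$ and
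$$(F-\Delta E)v=\varepsilon Dv\qquad(v\in\mathcal V).\tag{8}$$

**Claim I:** There are subspaces $\mathcal V_i$ of the individual blocks, of total dimension at least $\ell$, such that $E$ is injective on each $\mathcal V_i$ and
$$\|Fv-\Delta Ev\|\lesssim\varepsilon\|Ev\|\qquad(v\in\mathcal V_i).\tag{9}$$

**Proof of Claim I:** Let $P$ be the orthogonal projector onto $\mathcal V$. Admissibility gives $\Lambda v+b\in\mathcal V$ for $[Tv;b;u]\in\mathcal W$. By (7), $\|(I-P)\Lambda P\|\lesssim\varepsilon$. Subtracting the transpose gives $\|\Lambda P-P\Lambda\|\lesssim\varepsilon$. The $(i,i')$ block of this commutator is $(i-i')P_{ii'}$. Hence the block diagonal part $P_0$ of $P$ satisfies $\|P-P_0\|\lesssim\varepsilon$.

Let $\mathcal V_i$ be spanned by the eigenvectors of $P_{ii}$ with eigenvalue above $1/2$. By Weyl's inequality, there are $\dim\mathcal V$ such eigenvalues in total, each within $\|P-P_0\|$ of $1$. So $\|v-Pv\|\lesssim\varepsilon\|v\|$ on $\mathcal V_i$, and (8) gives $\|Fv-\Delta Ev\|\lesssim\varepsilon\|v\|$ there. Together with (6), this yields $\|v\|\le2(1+\|\Delta\|)\|Ev\|$, which proves the claim. ∎

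Let $\mathcal T_j\subseteq\mathbb R^g$ be the image under $E$ of the subspace in test block $j$.

**Claim II:** The subspace in each anchor block is a line, and $\sum_j\dim\mathcal T_j=g$.

**Proof of Claim II:** The matrix $E$ has rank one on each of the $\ell-g$ anchor blocks, so their subspaces have dimension at most one. By the dimension count of Claim I, it suffices to show that the sum of the $\mathcal T_j$ is direct.

Let $\tilde\Omega$ be the submatrix of $\Delta$ in the rows of $\Omega$. By (9), $\|(\tilde\Omega-jI)\xi\|\lesssim\varepsilon\|\xi\|$ on $\mathcal T_j$. Suppose that $\sum_j\xi^j=0$ with $\xi^j\in\mathcal T_j$ and $\max_j\|\xi^j\|=\|\xi^{j_0}\|=1$. Put
$$\phi(z)=\prod_{j\ne j_0}(z-j),\qquad \psi_j(z)=\frac{\phi(z)-\phi(j)}{z-j}.$$
Telescoping the product gives $\|\psi_j(\tilde\Omega)\|\le g(\|\Delta\|+g)^g\lesssim1$. Applying $\phi(\tilde\Omega)$ to the relation gives
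$$0=\phi(j_0)\xi^{j_0}+\sum_j\psi_j(\tilde\Omega)(\tilde\Omega-jI)\xi^j.$$
The first term has norm at least one, and the sum has norm $\lesssim\varepsilon$. This is a contradiction. ∎

Since $E$ is injective on each anchor line, the line for $h$ contains a vector $(1,\theta^h)$. By (9),
$$\|\Phi(\theta^h)h-\Delta h\|\lesssim\varepsilon.$$
Put $\theta=\theta^{\mathbf 1}$. Add these error vectors for $h=e_1,\dots,e_g$ and subtract the one for $h=\mathbf 1$. The terms in $\Delta$ cancel, and the first block of rows gives $\|\theta^{e_i}-\theta\|\lesssim\varepsilon$ for all $i$. Hence $\|\Phi(\theta)-\Delta\|\lesssim\varepsilon$. The rows of $R_j$ in (9) now give a number $\eta\lesssim\varepsilon$ with
$$\|R_j(\theta)\xi\|\le\eta\|\xi\|\qquad(\xi\in\mathcal T_j,\ j\in[g]).\tag{10}$$
We may assume $\eta\le1/(8M)$.

Some $\mathcal T_j$ is nonzero, so $|f(\pi)|\le\eta$ for all $f\in\mathcal F$. For each $i\ne j$ we can thus choose $a_{ij}$ with $|\pi_{ija_{ij}}|\ge1/(2M)$. For a unit vector $\xi\in\mathcal T_j$, (10) gives $|\tau\xi_i-a_{ij}\xi_j|\le1/4$ for all $i\ne j$. Therefore
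$$1\le\sum_i|\xi_i|\le\tfrac32|\xi_j|+\tfrac18,$$
so $|\xi_j|\ge1/2$. It follows that $\dim\mathcal T_j\le1$, and by Claim II every $\mathcal T_j$ is a line.

For a unit vector of $\mathcal T_j$ and $a\ne a_{ij}$, we have $|\tau\xi_i-a\xi_j|\ge1/4$. Hence $|\pi_{ija}|\le4\eta$, and consequently $|\pi_{ija_{ij}}-1|\le4M\eta$. The integer $\sum\omega_{ija_{ij}}-\omega_0$ then has absolute value $\lesssim\varepsilon$, so it is zero.

*Step 4: conclusion.* We have $\gamma_\ell\le\bar\gamma$ for yes-instances and $\gamma_\ell\ge2^{N_0}\bar\gamma$ for no-instances. Since $N\le N_0^{O(1)}$, either task in the theorem decides the list sum problem when $\delta$ is small enough.

We finish with the grouping argument familiar from $k$-SUM lower bounds (Pătraşcu & Williams 2010). Given a subset sum instance with $n_0$ integers, split them evenly into $g(g-1)$ groups and list the subset sums of each group. Pad the lists by repetition to length $M=2^{\lceil n_0/(g(g-1))\rceil}$. Taking $g=n_0+1$ gives $M=2$ and proves (i).

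For (ii), fix $\ell$ and note that $g(g-1)\ge\ell^2/18$. An $O(N^{c\ell^2})$ algorithm would solve subset sum with $n_0$ integers of $O(n_0)$ bits in time
$$\operatorname{poly}(n_0)\,2^{O((c+\ell^{-2})n_0)},$$
with an absolute constant in the exponent. Under ETH, this problem has no $O(2^{c_*n_0})$ algorithm for some $c_*>0$. This follows from the sparsification lemma (Impagliazzo et al. 2001) and the standard reduction from 3-SAT, which uses two integers per variable and per clause. Taking $c$ small and $\ell_0$ large proves (ii). ∎

## 5 Problem $\mathbb P_2(\ell)$ for fixed $\ell$

In this section, we match the exponent of Theorem 4.1. There are two obstacles. The number of unknowns in (3) grows with the network, and diversity imposes infinitely many conditions on $K$.

### 5.1 Reduction to few variables

Systems of a fixed number of quadratic equations are tractable (Barvinok 1993; Grigoriev & Pasechnik 2005). The next lemma adapts the diagonal deformation of Grigoriev and Pasechnik to a form in which the coefficients may depend on parameters.

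**Lemma 5.1.** Let $Q_1,\dots,Q_s$ be real symmetric $\nu\times\nu$ matrices, $Q(v)=(v^TQ_jv)_{j\in[s]}$ and $D=\operatorname{diag}(1,\dots,\nu)$. Let $\mathcal O\subseteq\mathbb R^s$ be open. If $Q(v)\in\mathcal O$ for some $v$, then this holds for a vector of the form
$$v=\operatorname{adj}\Big(\lambda_0I+\sum_{j=1}^s\lambda_j(Q_j+tD^j)+I_JI_J^T\Big)I_J\zeta.\tag{11}$$
Here $J\subseteq[\nu]$ has at most $s$ elements, $I_J$ consists of the corresponding columns of $I$, and $(\lambda,t,\zeta)\in\mathbb R^{s+1}\times\mathbb R\times\mathbb R^{|J|}$.

**Proof:** Consider the set of $\mu\in\mathbb C$ for which some nontrivial complex combination of $I,\mu Q_1+D,\dots,\mu Q_s+D^s$ has nullity greater than $s$. The relevant minors are homogeneous in the coefficients of the combination, so this set is algebraic by the main theorem of elimination theory. It does not contain $0$, because a nonzero polynomial of degree at most $s$ has at most $s$ roots. Hence it is finite. For all small $t>0$, every nontrivial combination of $I$ and the $Q_j+tD^j$ therefore has nullity at most $s$.

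Let $Q(v_0)\in\mathcal O$. Choose $v$ of least norm subject to
$$v^T(Q_j+tD^j)v=v_0^T(Q_j+tD^j)v_0\qquad(j\in[s]).$$
Since $\|v\|\le\|v_0\|$, we have $Q(v)=Q(v_0)+O(t)\in\mathcal O$ for small $t$. By the Fritz John conditions, $Sv=0$ for a nontrivial real combination $S$ as above.

The symmetric matrix $S$ has a nonsingular principal submatrix of order $\operatorname{rank}S$. Let $J$ be the complementary index set, so that $|J|\le s$. The Schur complement of that submatrix in $S+I_JI_J^T$ is the identity. Thus $S+I_JI_J^T$ is invertible, and $v=(S+I_JI_J^T)^{-1}I_JI_J^Tv$ has the form (11). ∎

### 5.2 Rational nondegenerate triples

The exceptional null set in Lemma 3.1 could, a priori, contain all rational points. We avoid it by staying close to the given triple in the real metric and close to an explicit nondegenerate triple in the 2-adic metric. This is an instance of weak approximation. Making one term dominate every minor is a device also used for superregular matrices (Almeida et al. 2013).

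**Lemma 5.2.** Given a rational controllable pair $(A,B)$, a rational $d$-triple and a rational $\varepsilon>0$, one can compute in polynomial time a rational nondegenerate $d$-triple within distance $\varepsilon$ of the given one.

**Proof:** Let $|\cdot|_2$ be the 2-adic absolute value, extended to matrices as the maximum over entries.

*Step 1: an explicit triple.* Put $\bar u(t)=[1;t;\dots;t^{p-1}]$ and
$$\bar x(t)=(t^pI-A)^{-1}B\bar u(t)=\sum_{k\ge0}A^kB\bar u(t)\,t^{-p(k+1)}.$$
The coefficients of $t^{-1},\dots,t^{-np}$ are the columns of the controllability matrix in some order. For each nonempty $J\subseteq[n]$, row reduction therefore gives an invertible matrix $\Psi_J$ such that the entries of $\Psi_J\bar x_J(t)$ have the form
$$t^{-\mu}+\sum_{i>\mu}c_it^{-i},$$
with distinct exponents $\mu\in[np]$. The entries of $\Psi_J$ are ratios of minors of the controllability matrix. So we can compute a positive integer $b$, polynomial in the input length and valid for all $J$, with $|A|_2\le2^b$, $|\Psi_J|_2\le2^b$ and $|c_i|_2\le2^{bi}$.

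If $|t|_2>2^{b(np+1)}$, these series converge 2-adically. Their absolute values are $|t|_2^{-\mu}$, because $i\le(np+1)(i-\mu)$ for $i>\mu$.

Take $t_i=2^{-b(np+1)-i}$ for $i\in[d]$. Let $X^*$ and $U^*$ have columns $\bar x(t_i)$ and $\bar u(t_i)$, and let $Z^*=\operatorname{diag}(z_i)$ with $z_i=t_i^p$. This is a rational triple.

Choose any $d$ rows of (1), and apply $\Psi_J$ to the chosen state rows. Entry $(j,i)$ of the resulting matrix has absolute value $|t_i|_2^{m_j}$. The integers $m_j$ are distinct: they are negative for state rows, and equal to $pk+a-1$ for row $a$ of $U^*(Z^*)^k$. By the strict rearrangement inequality, exactly one term of the determinant has the largest absolute value. The determinant is thus nonzero.

*Step 2: a 2-adic neighborhood.* Let $(X,U,Z)$ be a rational triple within 2-adic distance $\rho<1$ of $(X^*,U^*,Z^*)$, and put $\Theta=Z-Z^*$. We have $|z_i|_2>1$, and $|z_i-z_j|_2>1$ for $i\ne j$. For each $i$, the map
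$$v_j\mapsto\frac{(\Theta v)_j}{z_i-z_j+(\Theta v)_i}\qquad(j\ne i)$$
is a contraction of $\{v\in\mathbb Q_2^d:v_i=1,\ |v-e_i|_2\le\rho\}$. Its fixed point is an eigenvector of $Z$ with eigenvalue $z_i'=z_i+(\Theta v)_i$. Hence
$$ZS=S\operatorname{diag}(z_i'),\qquad|S-I|_2\le\rho,\qquad|z_i'|_2=|z_i|_2.$$

The logarithms of the absolute values of the entries of $\Psi_JX_J^*$ and $U^*$ are polynomially bounded, uniformly in $J$. So for $\rho=2^{-b'}$, with $b'$ polynomial and large enough, the entries of $\Psi_J(XS)_J$ and $US$ have these same absolute values. Since $UZ^kS=US\operatorname{diag}(z_i')^k$, the determinant argument of Step 1 applies to (1) multiplied by $S$, for all $k$ at once. Thus $(X,U,Z)$ is nondegenerate.

*Step 3: approximation in both metrics.* Let $(X^0,U^0,Z^0)$ be the given triple. Using (2), define the triples
$$Z(\lambda)=(1-\lambda)Z^0+\lambda Z^*,$$
$$(X,U)(\lambda)=P_{Z(\lambda)}\big((1-\lambda)(X^0,U^0)+\lambda(X^*,U^*)\big).$$
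Their entries are ratios of integer polynomials in $\lambda$, of polynomial degree and bit length, whose denominators are nonzero at $0$ and $1$. Take $\lambda=1/(1+2^{b''})$. Then $|\lambda|<2^{-b''}$ and $|\lambda-1|_2=2^{-b''}$. For $b''$ polynomial and large enough, the triple is within $\varepsilon$ of the given one in the real metric, and within $\rho$ of $(X^*,U^*,Z^*)$ in the 2-adic metric. ∎

### 5.3 Overall approach

We use the following result of Basu et al. (1996); see their Theorem 4.1.2 and its proof. Consider $d$ integer polynomials in $k$ variables, of degree at most $\Delta\ge2$ and coefficient bit length at most $\beta$. In time $\beta^{O(1)}(d\Delta)^{O(k)}$, one can decide whether they are all positive at some real point and, if so, find such a point with rational coordinates.

**Theorem 5.1.** Given a rational network and a rational $\gamma>0$, of total bit length $N$, one can decide in time $N^{O(\ell^2)}$ whether $\gamma_\ell<\gamma$. If so, a rational $K\in\mathcal D_\ell$ with $\|[H,\Pi]K\|<\gamma$ can be computed within the same time bound.

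**Proof:** By Theorem 3.2, $\gamma_\ell<\gamma$ exactly when, for some $d\in\{\ell,\ell+1\}$, there are a $d$-triple $(X,V,Z)$ of $(A,B)$ and a matrix $U$ with
$$W^T(\gamma^2I-C^TC)W\succ0,\qquad W=[X;U].\tag{12}$$
This inequality forces $W$ to have full column rank.

Parametrize the triples by $(X,V)=\det(L_ZL_Z^T)P_ZR$, which is polynomial in $Z$ and linear in $R$. The $s=d(d+1)/2$ upper triangular entries in (12) are then quadratic forms in $v=(R,U)\in\mathbb R^\nu$, where $\nu=(n+2p)d$. Their coefficients are polynomials in $Z$. By Lemma 5.1, applied for each $Z$, we may restrict $v$ to the form (11).

There are at most $(\nu+1)^s$ choices of $J$. For each, Sylvester's criterion turns (12) into $d$ strict polynomial inequalities in the at most $d^2+2s+2$ variables $(Z,\lambda,t,\zeta)$. Their degrees and coefficient lengths are $N^{O(1)}$. They can be expanded by interpolation, and solved by the cited result, in time $N^{O(\ell^2)}$.

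Given a rational solution, construct $K$ as follows.

1. Use Lemma 5.2 to replace $(X,V,Z)$ by a nondegenerate triple of $(A,B)$, preserving (12).
2. Compute a rational $K_S=[F,L-I]$ as in the proof of Lemma 3.2.
3. Use Lemma 5.2 to replace $(X,U,Z)$ by a nondegenerate triple of $(\hat A,\hat B)$, preserving (12).
4. Define $K_O$ by (5), with the final $W$.

A rational positive definite matrix has least eigenvalue at least $2^{-b}$, with $b$ polynomial in its bit length. Hence these steps take time polynomial in the length of the rational solution.

The perturbed pair is controllable by Lemma 3.2. Since $\hat CW=0$ and the final triple is nondegenerate, the perturbed system is $\ell$-diverse. Its cost is $\|CWW^\dagger\|<\gamma$ by (12). ∎

Bisection on $\gamma$, together with Corollary 3.1, gives the following.

**Corollary 5.1.** For every nonempty target set, a feasible solution of problem $\mathbb P_2$ of Lu & Zhu (2020) with cost within $\varepsilon$ of the optimal value can be computed in time polynomial in $N$ and $\log(1/\varepsilon)$.

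**Remark 5.1.** The cost does not charge for the change of the plant dynamics, so one may prefer to impose $K_S=0$. The results persist under this restriction. In the density proof of Theorem 3.1, omit the change of $K_S$. In Theorem 3.2, admissibility becomes $[A,B]\mathcal W\subseteq\mathcal X$, and $r$ is replaced by $0$. In Theorem 5.1, set $V=U$ and use only steps 1 and 4. Theorem 4.1 is unchanged, because the subspace in its Step 2 is admissible in the stronger sense and restricting $K$ cannot lower the price.

## 6 Case study

In this section, we evaluate the price exactly for two networks.

### 6.1 A heating, ventilation, and air conditioning system

In the $\mathbb P_2$ experiment of Lu & Zhu (2020), the states are ten zone temperatures, the private inputs are ten occupancies, and ten outputs are released. The matrix $B$ is diagonal and invertible. Theorem 3.2 gives $\gamma_\ell=\sigma_\ell$ for every $\ell$. Since $C$ is $10\times20$,
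$$\gamma_1=\dots=\gamma_{10}=0,$$
and $\gamma_{11},\dots,\gamma_{20}$ are the singular values of $C$ in increasing order.

The nonzero distortions tabulated in that experiment range from $0.48$ to $1.58$. In the same model, an arbitrarily small distortion protects every entry, even from a requester who knows nine others. By Remark 5.1, perturbing the outputs alone suffices.

### 6.2 A chain

Consider
$$x_1(k+1)=x_2(k),\quad x_2(k+1)=x_3(k),\quad x_3(k+1)=u(k),\qquad y=[x_1;x_3;u].$$
Here $(\sigma_1,\dots,\sigma_4)=(0,1,1,1)$ and $n-r=2$, so $\gamma_2=\gamma_3=\gamma_4=1$. An admissible line is either the input axis or is spanned by some $w=[1;z;z^2;u]$. By (3),
$$\gamma_1^2=\min_{z,u}\frac{1+z^4+u^2}{1+z^2+z^4+u^2}=\frac23.$$
Thus $\gamma_1>\sigma_1$, although $\ell=n-r-1$ and $\operatorname{rank}C=p+r+1$. Neither condition for equality in Theorem 3.2 can be weakened by one.

The minimum requires $u=0$, in which case the outputs determine $u(0)$. So the infimum $\gamma_1$ is not attained in $\mathcal D_1$, and the tolerance in Corollary 5.1 cannot be removed.

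## 7 Conclusions

This paper determines the distortion needed to keep a linear dynamic network private from a requester who knows $\ell-1$ data items. The price is a min-max value over controlled invariant subspaces. Under ETH, the optimal exponent for comparing it with a budget is $\Theta(\ell^2)$. The algorithm establishes this bound and is not intended as a practical solver. We have not addressed the sparsity cost, which is discontinuous and falls outside Corollary 3.1, or the numerical conditioning of nearly optimal designs.
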